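# Corrected Product Approximations with Nearly Optimum Worst-Case Closeness

Claude

*Autonomous unpublished manuscript*

Lewis (1959) showed that a product of lower order distributions, when it is an extension of them, has the largest entropy of all their extensions. This paper seeks an approximation that is optimum in Lewis's measure of closeness itself, the relative entropy. The closeness is taken in the worst case over all distributions having the given components, and every approximation whatever is allowed to compete.

For any $r$ compatible components on finitely many finite-valued variables, a corrected product is proved to come within $\log r$ bits of the optimum $C$. On the set of possible sequences it is a product with one additional factor, the smallest of the component probabilities. When the components form a junction tree, it needs only twice their storage and comes within $\log(C+2)+2$ bits of the optimum, whatever their number and size. The maximum entropy product has no such guarantee: there are chains of components for which $C$ is arbitrarily small while the worst-case closeness of that product is arbitrarily large.

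## I. INTRODUCTION

When only a few marginals of a large distribution are stored, many distributions agree with the stored numbers, and one approximation has to serve for all of them. Lewis (1959) measured the error of an approximation by relative entropy, which he called closeness. To choose the approximation, however, he used a second criterion, maximum entropy, and he considered only extensions of the stored marginals. His main theorem is that the product approximation is optimum in this sense.

Later work removed the requirement that the marginals form a product (Brown, 1959; Csiszár, 1975) and studied which marginals to store (Chow and Liu, 1968; Srebro, 2001). The strongest optimality property known to us is that of Topsøe (1979), developed by Grünwald and Dawid (2004): among all distributions, the maximum entropy extension minimizes the worst-case expected code length. Code length includes the entropy of the true distribution, so this is not a statement about closeness.

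The distribution that minimizes the worst-case closeness is the barycenter of Perez (1984); see also Perez and Studený (2007) on approximation from prescribed marginals. The redundancy-capacity theorem (Haussler, 1997) describes it as a mixture of the possible true distributions. This description gives neither a product form nor a bound on storage, and in general exponentially many distributions are candidates for the mixture.

We show that one additional factor makes a product nearly optimum in closeness (Theorem 1). For a junction tree the excess is logarithmic in the optimum itself. We know of no earlier guarantee that is independent of the number and size of the marginals. We also show that Lewis's product admits no bound in terms of the optimum alone (Theorem 2).

Several ingredients are borrowed. The additional factor is the Fréchet upper bound, studied for junction trees by Dobra and Fienberg (2000). Building a code on an upper envelope is the idea of Shtarkov (1987). The same bound underlies the "profile" method of Compton et al. (2023) for minimum entropy couplings of disjoint marginals, a problem in which an excess of $\log r$ also occurs (Cicalese et al., 2019). The averaging step in Section IV is the usual one from the redundancy-capacity theorem. The main new arguments are those of Sections V and VI.

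## II. A WORST-CASE MEASURE FOR THE CLOSENESS OF AN APPROXIMATION

Let $x=(x_1,\dots,x_n)$ be a sequence of finite-valued variables, for example binary ones. Logarithms are to base 2, and $H$ denotes entropy.

We are given $r$ lower order distributions $p_1,\dots,p_r$, called *tables*, which together involve all the variables. We write $p_a(x)$ for the probability that table $a$ gives to its part of $x$. An *extension* is a distribution of $x$ having all the tables as marginals. We assume throughout that the tables are compatible, that is, that an extension exists. The extensions then form a polytope.

Let $\Omega$ be the set of sequences that have positive probability under some extension. Each positive entry of a table determines a *cell* $c$, consisting of the sequences of $\Omega$ that agree with that entry. Its probability is written $p(c)$. Cells of different tables are counted separately, and $d$ is the total number of cells.

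The tables form a *junction tree* if they can be joined by the edges of a tree so that those involving any one variable form a connected subtree. This holds for all the product approximations listed by Lewis. For an edge $ab$, let $p_{ab}$ be the marginal of the shared variables, with $p_{ab}=1$ if there are none. Lewis's product is then

$$P'(x)=\frac{\prod_a p_a(x)}{\prod_{ab}p_{ab}(x)}. \tag{1}$$

Summing out leaves of the tree shows that the marginal of $P'$ on any connected set of tables is given by (1) restricted to that set. In particular $P'$ is an extension, and $\Omega$ consists of all sequences for which every $p_a(x)$ is positive.

The closeness of an approximation $A$ to a distribution $P$ is

$$D(P\|A)=\sum_x P(x)\log\frac{P(x)}{A(x)}.$$

Lewis's theorem follows from his identity

$$D(P\|P')=H(P')-H(P)\quad\text{for every extension }P. \tag{2}$$

The true distribution may be any extension. We therefore define

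$$\rho(A)=\max_{P\text{ an extension}}D(P\|A),\qquad C=\inf_A\rho(A).$$

The infimum runs over all distributions $A$, with no restriction on their marginals, their form or their storage.

## III. CORRECTED PRODUCT APPROXIMATIONS

No extension can give $x$ a probability greater than

$$m(x)=\min_a p_a(x).$$

A *corrected product* is a distribution on $\Omega$ of the form

$$Q(x)=m(x)\,g_1(x)g_2(x)\cdots g_r(x),$$

where each $g_a$ is positive and constant on each cell of table $a$. We write $g(c)$ for the value on the cell $c$. Our main result is the following.

> **Theorem 1.** For any compatible tables, exactly one corrected product $Q$ is an extension. The number
> $$\Gamma=-\sum_c p(c)\log g(c)$$
> satisfies $\rho(Q)\le\Gamma$, while every distribution $A$ satisfies
> $$\rho(A)\ \ge\ \Gamma-\Delta+D(Q\|A). \tag{3}$$
> Here one may always take $\Delta=\log r$. If the tables form a junction tree, one may also take $\Delta=1+\log(1+\Gamma)$. Consequently
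> $$\rho(Q)\le C+\log r$$
> in all cases, and for a junction tree
> $$\rho(Q)\le C+\log(C+2)+2. \tag{4}$$

We prove existence and the upper bound here, and the lower bound in the next two sections.

For an extension $P$, put

$$\Phi(P)=\sum_x P(x)\log\frac{m(x)}{P(x)}.$$

This is nonnegative because $P\le m$. Being continuous and strictly concave, $\Phi$ has a unique maximizer $Q$ among the extensions. This maximizer is positive on $\Omega$. Indeed, if $Q(x)=0$, then moving toward an extension that is positive at $x$ would increase $\Phi$ at an infinite initial rate.

Let $z$ be any real function on $\Omega$ whose sum over every cell is zero. Then $Q\pm tz$ is an extension for small $t$, and differentiation gives $\sum z\log(m/Q)=0$. Hence $\log(m/Q)$ is a linear combination of the indicator functions of cells. This says that $Q$ is a corrected product.

Now take arbitrary positive trial factors $f_a$, constant on cells, and define

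$$Z=\sum_{x\in\Omega}m(x)\prod_a f_a(x),\qquad A_f=\frac{m\prod_a f_a}{Z},\qquad F(f)=\log Z-\sum_c p(c)\log f(c).$$

The mean of $\log f_a$ is the same under every extension. Thus for every extension $P$,

$$D(P\|A_f)=F(f)-\Phi(P). \tag{5}$$

If $A_f$ is itself an extension, (5) shows that it maximizes $\Phi$, which proves uniqueness. Taking $f=g$ gives

$$D(P\|Q)=\Gamma-\Phi(P). \tag{6}$$

Therefore $\Gamma=\Phi(Q)=\max\Phi$ and $\rho(Q)\le\Gamma$. Finally, taking $P=Q$ in (5) shows that all trial factors satisfy

$$\Gamma\le F(f). \tag{7}$$

Thus $\Gamma$ is an absolute guarantee of closeness, determined by the tables alone. It is the minimum of $F$, which is a convex function of the $d$ numbers $\log f(c)$.

For a junction tree, $Q$ is stored with two numbers per cell. Sums over $\Omega$ are also easy in this case. If $u_1<u_2<\cdots$ are the distinct values of $p(c)$ and $u_0=0$, then

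$$m(x)=\sum_j(u_j-u_{j-1})\prod_a \mathbf 1[p_a(x)\ge u_j].$$

So $ZA_f$ is a sum of at most $d$ ordinary products on the same tree. By summing out leaves, $F(f)$ and all the cell probabilities of $A_f$ are obtained in a number of arithmetic operations polynomial in $d$ and $n$.

The factors can be found by iterative proportional fitting. Started from a positive distribution on a finite set, this procedure converges to the extension of least relative entropy from the starting distribution (Csiszár, 1975, Theorem 3.2). Started from $m$, normalized on $\Omega$, it therefore converges to $Q$. By (5), $F(f)$ bounds the worst-case closeness of each iterate.

## IV. EXTREME EXTENSIONS

Call an extension *extreme* if it is a vertex of the polytope of extensions. Call a set $\mathcal B$ of cells *spanning* if the indicator of every cell is a linear combination, on $\Omega$, of the indicators of cells in $\mathcal B$. Let $W$ be the least value of $\sum_{c\in\mathcal B}p(c)$ over spanning sets. The set of all cells is spanning, so $W\le r$.

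> **Lemma 1.** Every extreme extension $P$ satisfies $\Phi(P)\le\log W$.

Let $X$ be the support of $P$, and let $\mathcal B$ attain $W$. No nonzero function $z$ on $X$ can sum to zero over every cell of $\mathcal B$. Such a function would sum to zero over all cells, and $P\pm tz$ would be extensions for small $t$.

The incidence matrix with rows $X$ and columns $\mathcal B$ therefore has independent rows, and so has a nonzero minor of order $|X|$. A nonzero term in the expansion of that minor assigns to the sequences $x\in X$ distinct cells $c_x\in\mathcal B$ with $x\in c_x$. Since $m(x)\le p(c_x)$, concavity of the logarithm gives

$$\Phi(P)\le\log\sum_{x\in X}m(x)\le\log\sum_{x\in X}p(c_x)\le\log W,$$

which proves the lemma.

Now write $Q=\sum_i\alpha_iP_i$ as a mixture of extreme extensions. If $A$ vanishes somewhere on $\Omega$, then $\rho(A)$ is infinite. Otherwise, by (6) and Lemma 1,

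$$\begin{aligned}\rho(A)&\ge\sum_i\alpha_iD(P_i\|A)=\sum_i\alpha_iD(P_i\|Q)+D(Q\|A)\\&\ge\Gamma-\log W+D(Q\|A).\end{aligned}\tag{8}$$

This proves (3) with $\Delta=\log r$, and hence $\rho(Q)\le C+\log r$.

## V. SPANNING SETS FOR A JUNCTION TREE

The rest of Theorem 1 depends on finding a spanning set whose total probability does not grow with the number of tables unless $\Gamma$ does.

> **Lemma 2.** If the tables form a junction tree, then $W\le 2\,(1+\Phi(P'))$.

List all cells in order of nondecreasing probability, breaking ties in a fixed way. *Keep* a cell if its indicator is not a linear combination of the indicators of earlier cells. The kept cells are spanning.

We shall attach to each kept cell $c$ an event $E_c\subseteq\Omega$ and a weight $w_c$ such that

$$w_c\,P'(E_c)\ge\tfrac12\,p(c) \tag{9}$$

and, for every $x\in\Omega$,

$$\sum_{c:\ x\in E_c}w_c\le1+\log\frac{m(x)}{P'(x)}. \tag{10}$$

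Averaging (10) under $P'$ and applying (9) then proves the lemma.

*The pattern of a kept cell.* A *link* of the tree edge $ab$ is the set of sequences in $\Omega$ with a given possible value of the shared variables. A link $s$ is a disjoint union of cells of $a$, and also a disjoint union of cells of $b$. Its probability is written $p(s)$.

Fix a kept cell $c$. By linear algebra, there is a function $z$ on $\Omega$ whose sum over $c$ is nonzero and whose sum over every earlier cell is zero. Call a cell *live* if the sum of $z$ over it is nonzero. Then $c$ is the earliest live cell, so every live cell has probability at least $p(c)$.

We grow a *pattern*, consisting of one live cell from each table of a connected set, starting from $c$. Suppose the pattern contains a cell $c'$ of table $a$, and $b$ is a neighboring table not yet used. Let $s$ be the link of $ab$ that contains $c'$.

If $p(s)\ge2p(c)$, we do not cross this edge. If $p(s)<2p(c)$, every live cell inside $s$ has more than half the probability of $s$. Then $c'$ is the only live cell of $a$ in $s$, so the sum of $z$ over $s$ is nonzero. Hence $s$ contains a live cell of $b$, necessarily just one, and we add it to the pattern.

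When no further edge can be crossed we have the *full pattern* of $c$. It has three properties.

1. Its earliest cell is $c$.
2. Each internal link has probability less than $2p(c)$, and each of the two adjacent pattern cells has more than half the probability of that link.
3. Each link at its boundary has probability at least $2p(c)$.

*The event and its weight.* At each stage of the growth, write the $P'$-probability of the intersection of the chosen cells as $p(c)2^{-h}$. Initially $h=0$. By (1) and property 2, each added cell increases $h$ by an amount in $[0,1)$.

Take the first stage at which $h\ge1$, or the full pattern if there is no such stage. Let $U_c$ be the set of tables used at that stage, $E_c$ the intersection of the chosen cells, and $h_c<2$ the value of $h$. Put

$$w_c=\max(1,h_c).$$

Since $2^{-h}\ge\frac12$ on $[0,1]$ and $h2^{-h}\ge\frac12$ on $[1,2]$, inequality (9) holds.

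*Disjointness.* Suppose that $x\in E_c\cap E_{c'}$, where $c$ and $c'$ are kept and $c$ is earlier than $c'$. We claim that $U_c$ and $U_{c'}$ are disjoint.

If they meet, every edge on the tree path from the table of $c'$ to the table of $c$ is internal to $U_c$ or to $U_{c'}$. Follow the cells and links containing $x$ along this path. By property 2 and $p(c)\le p(c')$, each link has probability less than $2p(c')$, and the next cell has more than half of that probability.

The full pattern of $c'$ crosses every such link that it reaches. It enters the next table at the only cell having more than half the probability of the link. By induction it contains all the cells of $x$ along the path, including $c$. This contradicts property 1 for $c'$.

*Counting.* Fix $x$, and root the tree at a table where $p_a(x)=m(x)$. For any other table $a$, with parent $b$, put

$$t_a=\log\frac{p_{ab}(x)}{p_a(x)}\ge0,$$

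and put $t_a=0$ at the root. By (1),

$$\sum_a t_a=\log\frac{m(x)}{P'(x)}.$$

Let $x\in E_c$. Suppose first that $U_c$ does not contain the root, and let $s$ be the link containing $x$ on the edge from $U_c$ toward the root. Then (1), restricted to $U_c$, gives

$$\sum_{a\in U_c}t_a=\log\frac{p(s)}{P'(E_c)}=h_c+\log\frac{p(s)}{p(c)}.$$

The last term is nonnegative because $s$ contains a live cell. If $h_c<1$, the pattern is full, and that term is at least 1 by property 3. In both cases the sum is at least $w_c$.

If $U_c$ contains the root, then $m(x)=p(c)$, because $c$ has the least probability in its pattern. The sum is then $h_c\ge w_c-1$.

The sets $U_c$ with $x\in E_c$ are disjoint, so at most one contains the root. Adding these inequalities gives (10), and Lemma 2 is proved.

We can now finish the proof of Theorem 1. Since $\Phi(P')\le\Gamma$, Lemma 2 and (8) give (3) with $\Delta=1+\log(1+\Gamma)$. Thus $y=1+\Gamma$ satisfies

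$$y\le C+2+\log y.$$

If $y\ge4$, then $\log y\le y/2$, and so $y\le2(C+2)$. The same bound is trivial if $y<4$. Therefore $\Gamma\le C+2+\log(C+2)$, which proves (4).

The proof also shows how Lewis's theorem fits into this one. For $0\le\theta\le1$, let the loss of $A$ against $P$ be $-\sum P\log A-\theta H(P)$. Replacing $m$ by $m^\theta$ in Section III gives an extension $Q_\theta$ and a number $\Gamma_\theta$. The loss of $Q_\theta$ against an extension $P$ is $\Gamma_\theta-\theta\Phi(P)$, which is at most $\Gamma_\theta$. Averaging as in (8) shows that every $A$ has worst-case loss at least $\Gamma_\theta-\theta\log W$.

Theorem 1 is the case $\theta=1$. At $\theta=0$ the excess vanishes, and for a junction tree $Q_0=P'$. This is Lewis's theorem in the form given by Topsøe.

## VI. WORST-CASE MEASURE APPLIED TO THE UNCORRECTED PRODUCT

Lewis's product does have an elementary guarantee, which depends on the size of the tables. By the proof of Lemma 1, an extreme extension is supported on at most $d$ sequences. Averaging as in (8), with $P'$ in place of $Q$, and using (2), we get $C\ge H(P')-\log d$. Since $\rho(P')\le H(P')$, it follows that

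$$\rho(P')\le C+\log d. \tag{11}$$

No function of $C$ alone can replace the right side.

> **Theorem 2.** For every $0<\varepsilon\le1$ there are compatible tables on binary variables, whose junction tree is a chain, such that
> $$C\le\rho(Q)\le\varepsilon\qquad\text{and}\qquad\rho(P')\ge1/\varepsilon.$$

The number and order of the tables depend on $\varepsilon$, and are very large. Put $\nu=\varepsilon/7$, and choose an integer $k$ with $(k-2)\nu\ge1/\varepsilon$.

*A tree of counters.* We build a rooted tree with all leaves at depth $k$, creating the nodes in depth-first order. This tree is an auxiliary object and is not the junction tree. Nodes of depth less than $k$ are called *inner*.

The root has $N=1$. Every other node $v$ has an integer period $T_v\ge2$, and $N_v$ is $T_v$ times the value of $N$ at its parent. An inner node $v$ has $2^{N_v}$ children. Leaves have period 2. The other periods are specified below, each in terms of earlier ones. The tree is finite, since its depth is bounded and each node has finitely many children.

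A *state* gives each nonroot node $v$ a residue modulo $T_v$. In one *step*, the root *fires*. An inner node that fires selects one of its children uniformly at random and adds 1 to that child's residue. The child fires in turn if its residue becomes 0. A step in which a leaf fires is *fatal*.

Let $\pi_v$ be the product of $2^{-N_u}$ over the proper ancestors $u$ of $v$. These numbers sum to 1 at each depth. A step can equally be described as drawing a leaf $\lambda$ with probability $\pi_\lambda$ and advancing the odometer formed by the residues on the path to $\lambda$. This advance is a permutation $\sigma_\lambda$ of the states.

From a uniformly distributed state, $v$ fires with probability $\pi_v/N_v$. The entropy of a step, averaged over the states, is therefore

$$\sum_{v\text{ inner}}\frac{\pi_v}{N_v}\,N_v=k. \tag{12}$$

*The tables.* Let $\tau=\max_\lambda N_\lambda$. Form a network with a source, a sink, and $V$ further vertices $(t,y)$, where $1\le t\le\tau$ and $y$ is a state.

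Each possible step from $y$ to $y'$ gives an edge out of $(t,y)$, with flow equal to the probability of that step. The edge leads to the sink if the step is fatal or $t=\tau$, and to $(t+1,y')$ otherwise.

Each vertex $(t,y)$ has outflow 1. Its inflow is at most 1, because the $\sigma_\lambda$ are permutations, and we supply any deficit by an edge from the source. These edges carry at most $V$ in total. Add a direct edge from source to sink that brings the total flow to $M=V/\nu$, and divide all flows by $M$.

Subdivide the edges leaving the source or entering the sink so that each $(t,y)$ is at distance $t$ from the source and all complete paths have $\tau+1$ edges. Let table $a$ be the flow distribution of the $a$th edge and its two ends, written in binary code. Consecutive tables share the code of their common vertex.

The tables form a chain, and $\Omega$ is the set of source-to-sink paths. Under every extension, each vertex $(t,y)$ is visited with probability $1/M$, so the mean number of steps is $\nu$.

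*The uncorrected product is far from some extension.* Under $P'$, the first edge is drawn from table 1 and the path then takes random steps. By (12),

$$H(P')=H(p_1)+k\nu.$$

For each leaf $\lambda$, divide the vertices $(t,y)$ into maximal runs obtained by repeating $\sigma_\lambda$, each run ending at a fatal step or at time $\tau$. Give the path of each run probability $\pi_\lambda/M$. Together with the direct path, these paths reproduce every edge flow, so they form an extension $P$.

There are at most $V/N_\lambda+V/\tau\le2V/N_\lambda$ runs for $\lambda$. A run is determined by its first edge and $\lambda$. Also $\log(1/\pi_\lambda)\le N_\lambda$, since $N$ at least doubles from parent to child. Bounding the entropy of $\lambda$, given the first edge, by the mean of $\log(1/\pi_\lambda)$, we obtain

$$H(P)\le H(p_1)+\sum_\lambda\frac{2V}{N_\lambda}\cdot\frac{\pi_\lambda}{M}\log\frac1{\pi_\lambda}\le H(p_1)+2\nu.$$

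By (2), $\rho(P')\ge(k-2)\nu\ge1/\varepsilon$.

*The corrected product is close to every extension.* Use the trial factor $1/16$ on each edge leaving a vertex $(t,y)$, and 1 on the other edges. Then $F=\log Z+4\nu$, where a path $x$ with $j$ steps contributes $16^{-j}m(x)$ to $Z$. The direct path contributes at most 1.

For any other path, let $w$ be the last inner node, in depth-first order, that fires along it. Let $v_0,\dots,v_q=w$ be the nodes from the root to $w$, and abbreviate their numbers to $N_i$ and $T_i$. A step in which $w$ fires involves a selection by each of these nodes. Hence

$$m(x)\le2^{-(N_0+\cdots+N_q)}/M. \tag{13}$$

We count the paths with a given starting vertex, number of steps, and node $w$. Such a path is determined by the lists of selections made by the inner nodes.

Any inner node that fires, other than the $v_i$, has its whole subtree before $w$ in the order. A leaf fires at most once on a path. A nonroot node $u$ that fires at most $b$ times is selected fewer than $(b+1)T_u$ times. An inner node fires as often as its children are selected.

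By induction from the leaves, the lists of these earlier nodes have bounded length. The number of possibilities for them is thus at most an integer $K_w\ge1$ that depends only on $k$ and the periods chosen before $T_w$. When $w$ is the root, $K_w=1$.

For the fixed starting vertex, let $L_i(j)$ be the number of possibilities for the lists of $v_i,\dots,v_q$ when $v_i$ fires $j$ times. We claim that

$$\log L_i(j)\le j(N_i+2)+S_i,\qquad S_i=\sum_{i<l\le q}(N_l+2). \tag{14}$$

This is clear for $i=q$. If $v_i$ selects $v_{i+1}$ exactly $b$ times, the number of firings of $v_{i+1}$ is determined, and is at most $b/T_{i+1}+1$. Using $N_{i+1}=T_{i+1}N_i$ and $T_{i+1}\ge2$, downward induction gives

$$L_i(j)\le\sum_{b=0}^j\binom jb\,2^{(j-b)N_i}\,2^{(b/T_{i+1}+1)(N_{i+1}+2)+S_{i+1}}\le2^{j(N_i+2)+S_i}.$$

This proves (14). By (13), and (14) with $i=0$, the sum of $m(x)$ over the paths of $j$ steps being counted is at most $4^qK_w8^j/M$.

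When $w$ is the root, summing over $j$ and the $V$ starting vertices gives a contribution to $Z$ of at most $\nu\sum_{j\ge1}2^{-j}=\nu$.

Any other $w$ can fire within $j$ steps only if its initial residue is one of $-1,\dots,-j$. This leaves at most $jV/T_w$ starting vertices, so the contribution of $w$ is at most

$$\frac{4^kK_w\,\nu}{T_w}\sum_{j\ge1}j2^{-j}=\frac{2\cdot4^kK_w\,\nu}{T_w}.$$

We now specify the periods. If $w$ is the $i$th nonroot inner node created, take $T_w=2^{i+1}4^kK_w$. These nodes together then contribute at most $\nu$. Thus $Z\le1+2\nu$, and (7) gives

$$\rho(Q)\le\Gamma\le\log(1+2\nu)+4\nu\le7\nu=\varepsilon.$$

This proves Theorem 2.

The correction also matters for much simpler tables, as the following examples show.

*Example 1. Two binary variables.* Let each variable equal 1 with probability $0.1$, the tables being the two first order distributions. The extensions form a segment with ends $(0.9,0,0,0.1)$ and $(0.8,0.1,0.1,0)$. The corrected product is the extension satisfying $Q(00)Q(11)=9\,Q(01)Q(10)$. Table I gives rounded values.

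TABLE I

| Sequence | Product $P'$ | Corrected product $Q$ | Exact optimum |
|---|---|---|---|
| 0 0 | 0.810 | 0.839 | 0.855 |
| 0 1 | 0.090 | 0.061 | 0.045 |
| 1 0 | 0.090 | 0.061 | 0.045 |
| 1 1 | 0.010 | 0.039 | 0.055 |
| $\rho$ (bits) | 0.469 | 0.225 | 0.153 |

*Example 2. Many first order tables.* Let each of $n\ge2$ binary variables equal 1 with probability $\delta=(\ln n)/n$, and let $\eta$ be the entropy of one variable. The extension in which all the variables are equal shows that $\rho(P')\ge(n-1)\eta$.

The trial factors $f_a=p_a$ give $Z\le\delta+(1-\delta)^n\le(1+\ln n)/n$. By (7),

$$\rho(P')-\rho(Q)\ge\log n-\log(1+\ln n)-1.$$

Since $d=2n$, the excess allowed by (11) is attained to first order. On the other hand $\Gamma\le n\eta=O(\log^2n)$, so $Q$ is within $2\log\log n+O(1)$ bits of the optimum.

*Example 3. Two large tables.* Take two identical tables on disjoint sets of variables. Let each consist of $K$ groups of total probability $1/K$, the $i$th group having $4^i$ equally likely entries. Making the two sets of variables equal gives $\rho(P')\ge H(p_1)$.

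The trial factor $2^{-i}$ on group $i$ gives $Z=K^{-1}\sum_{i,j}2^{-|i-j|}\le3$, and hence

$$\Gamma\le H(p_1)-\log(K/3).$$

Lewis's product therefore misses the optimum by at least $\log(K/3)$ bits, while by Theorem 1 the corrected product misses it by at most one bit.

We have not determined whether the logarithmic terms in Theorem 1 are the smallest possible.
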